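\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}

\begin{document}

\title{Gallager codes on a cactus: counting the failure states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small PACS. 89.70$+$c -- Information theory.\\
PACS. 05.50$+$q -- Lattice theory and statistics; Ising problems.}

\begin{abstract}
We study the fixed points of the cactus recursion for regular Gallager codes
with $C\ge3$ checks per bit and $K>C$ bits per check. For every design rate
up to $1/2$ and every binary-input memoryless symmetric channel, the only
failure state that can have non-negative Bethe entropy is proved to be the one
reached by probability propagation. The same holds at higher rates under an
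explicit condition on the degrees. There is then a single thermodynamic
transition, located by the Maxwell area rule. For even $K$ and smooth channel
families, known theorems on spatial coupling turn this into the conditional
entropy of these random codes at every noise level; this includes the $(3,6)$
code. The degrees cannot be left unrestricted. At high rate a third state can
dominate. On the binary symmetric channel, with $K$ exponentially large in
$C$, arbitrarily many failure states can coexist, each in its own trapping
region.
\end{abstract}

A long Gallager code \cite{gallager} looks like a tree around almost every
bit. The distribution of the messages in its probability propagation (PP), or
belief propagation, decoder therefore obeys a closed recursion, known as
density evolution \cite{mct}. Vicente, Saad and Kabashima \cite{vsk} obtained
this recursion on a Husimi cactus and used it to draw the phase diagram of the
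code on the binary symmetric channel (BSC). For $C\ge3$ they found numerically
that perfect decoding is always stable, and that one stable and one unstable
fixed point are born at a noise level $f_s$. They placed the thermodynamic
transition where the free energies of the two stable states cross.

This procedure is correct provided that no further state competes. On the
erasure channel the recursion is scalar and can be analysed directly
\cite{maxwell}. On other channels it acts on a space of measures. M\'easson,
Montanari, Richardson and Urbanke \cite{mmru} conjectured that optimal decoding
is described by a Maxwell construction. Their numerical curves show one jump
for the $(3,6)$ code and several for some irregular codes. Montanari
\cite{montanari} proved, under a convexity condition on the check degrees, that
the Bethe entropy bounds the true entropy from below. Kudekar, Richardson and
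Urbanke \cite{kru} controlled the relevant fixed points of regular codes for
\emph{sufficiently large degrees}. Giurgiu, Macris and Urbanke \cite{gmu} built
on this to prove the Maxwell construction for such degrees and even $K$. Kumar,
Young, Macris and Pfister \cite{kymp} treated arbitrary degrees, but with a
threshold defined by an optimisation over all message distributions. Fixed
points have also been controlled for pair interactions \cite{yp} and, recently,
for MacKay--Neal codes of fixed degrees \cite{kasai}. To our knowledge, the
dominant failure state had not been identified for Gallager codes of small
degree, even for the $(3,6)$ code on the BSC.

In this letter we identify it for all regular codes with $C\ge3$ and design
rate at most $1/2$, on all symmetric channels. As in \cite{kru}, we prove
uniqueness among the noisy fixed points and a negative Bethe entropy for the
others. The new ingredients are a uniqueness theorem with the best possible
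constant, valid for all degrees, and extremal inequalities accurate enough to
reach $C=3$. We then show that the picture with two stable states is false for
regular codes in general, and false on the BSC itself. The counterexamples have
rates close to one.

We consider codes with $K>C\ge3$ and design rate $R=1-C/K$, and put $r=K-1$.
By a \emph{channel} we mean a binary-input memoryless symmetric channel. It is
described by the law of $|m|$, where the magnetisation $m$ is the posterior
mean of a uniform input spin. Channels form a convex set, compact under weak
convergence, and a channel $a$ is determined by its moments
$q_k(a)=\E\,m^{2k}$. We write $a\vn b$ for two independent observations of one
spin, and $a^j$ for the $j$-fold $\vn$-power. We write $a\cn b$ for the channel
whose input is the product of two separately observed spins, so that
$q_k(a\cn b)=q_k(a)q_k(b)$. The relation $a\preceq b$ means that $a$ is a
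degraded version of $b$. This order is closed, and $\vn$, $\cn$ and all the
$q_k$ are continuous and increasing for it. With $w_k=1/[2k(2k-1)]$, the
entropy of the input given the output, in nats, satisfies
\begin{equation}
H(a)=\sum_{k\ge1}w_k\,[1-q_k(a)],\qquad
H(a\vn b)=\sum_{k\ge1}w_k\,[1-q_k(a)]\,[1-q_k(b)].
\label{eq:H}
\end{equation}
These facts are standard \cite{mct,kymp}. We extend $H$ and $\vn$ linearly to
differences of channels.

For transmission over a channel $c$, one generation of the cactus is the map
\begin{equation}
Tx=c\vn y^{C-1},\qquad y=x^{\cn r}.
\end{equation}
The perfect channel is always a fixed point. Any other fixed point is called a
\emph{failure state}. The iterates of the useless channel increase to a fixed
point $\bar x$, the \emph{PP state}, and $\bar x\preceq x$ for every fixed
point $x$. We put $\bar y=\bar x^{\cn r}$. States are compared through the
Bethe entropy
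\begin{equation}
S(x)=H(c\vn y^{C})-C\,H(y)+\frac{Cr}{K}\,H(x^{\cn K}).
\label{eq:S}
\end{equation}
This is the free energy of the perfect state minus that of $x$, and it is minus
the potential of \cite{kymp}. The state with the largest $S$ dominates. At a
fixed point $c\vn y^C=x\vn y$, so the channel drops out:
\begin{equation}
S(x)=\sum_k w_k\,\alpha(q_k(x)),\qquad
\alpha(q)=1-q-(C-1)(1-q^r)+\Big(C-1-\frac CK\Big)(1-q^K).
\label{eq:alpha}
\end{equation}
Let $q_*$ be the unique root in $(0,1)$ of
\begin{equation}
\sum_{i=0}^{r-1}q_*^{-i}=(C-1)\,r .
\label{eq:qstar}
\end{equation}
We have $\alpha'(q)=-(1-q)\,q^{r-1}[\sum_{i<r}q^{-i}-(C-1)r]$. Thus $\alpha$
decreases on $[0,q_*]$ and increases on $[q_*,1]$, with $\alpha(1)=0$.

We shall use two consequences of (\ref{eq:H}). Both are in substance contained
in \cite{kymp}.

\begin{lemma}
{\rm(i)} If $y$ and $y'$ are comparable, then
$p_j=H(c\vn y'^{\,j}\vn y^{C-j})$ is convex in $j=0,\dots,C$.
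{\rm(ii)} If $x$ and $Tx$ are comparable, then $T^nx$ converges monotonically
to a fixed point with Bethe entropy at least $S(x)$.
\end{lemma}

\begin{proof}
Each second difference of $p_j$ equals, for some channel $a$,
\[
H\big(a\vn(y'-y)\vn(y'-y)\big)
=\sum_kw_k\,[q_k(a\vn y')-q_k(a\vn y)]\,[q_k(y')-q_k(y)].
\]
The two brackets have the same sign, which gives (i). For (ii), take
$y'=(Tx)^{\cn r}$, $a_k=q_k(x)$ and $b_k=q_k(Tx)$. By (i),
$p_C-p_0\ge C(p_1-p_0)=C\sum_kw_k(1-b_k)(a_k^r-b_k^r)$. Hence
\[
S(Tx)-S(x)\ge C\sum_kw_k\Big[\frac{b_k^K+r\,a_k^K}{K}-b_ka_k^r\Big]\ge0
\]
by the inequality of arithmetic and geometric means. Iterate and use
continuity.
\end{proof}

The first result says that a failure state other than $\bar x$ cannot be very
noisy.

\begin{theorem}\label{th:unique}
Let $K>C\ge3$ and let $c$ be any channel. If $\bar x\preceq x\preceq Tx$ and
$q_1(x)\le q_*$, then $x=\bar x$. In particular, every fixed point with
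$q_1\le q_*$ is the PP state.
\end{theorem}

\begin{proof}
Put $a_k=q_k(\bar x)$ and $b_k=q_k(x)$, so that $a_k\le b_k\le q_*$. Apply part
(i) of the lemma with $y'=\bar y$. It gives $p_C-p_1\le(C-1)(p_C-p_{C-1})$,
where
\[
p_C=H(\bar x\vn\bar y),\qquad p_{C-1}=H(\bar x\vn y),\qquad
p_1=H(Tx\vn\bar y)\le H(x\vn\bar y).
\]
Substituting (\ref{eq:H}) we obtain
\begin{equation}
\sum_kw_k\,(b_k-a_k)(1-a_k)\,Q(a_k,b_k)\le0,\qquad
Q(a,b)=\sum_{i=0}^{r-1}\big[1-(C-1)b^{\,r-1-i}\big]a^i .
\label{eq:Q}
\end{equation}
Let $0\le a<b\le q_*$. Then $Q(b,b)\ge0$ by (\ref{eq:qstar}). The brackets in
$Q$ decrease with $i$ and the last is negative, so the first is positive. Let
$i_0\ge1$ be the first index with a non-positive bracket. Comparing term by
term gives $Q(a,b)>(a/b)^{i_0}Q(b,b)\ge0$. So (\ref{eq:Q}) forces $a_k=b_k$ for
all $k$.
\end{proof}

The constant $q_*$ is optimal. On the erasure channel the stable and the
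unstable state are born at erasure probability $1-q_*$, so the unstable one has
$q_1$ as close to $q_*$ as we wish. The main result deals with all the states
that Theorem~\ref{th:unique} leaves out.

\begin{theorem}\label{th:main}
Let $K>C\ge3$ and assume that
\begin{equation}
K\le2C,\qquad\text{or}\qquad C\ge6\ \text{ and }\
K\le\tfrac12\exp\frac{C-1}{\ln(C-1)} .
\label{eq:range}
\end{equation}
On every channel, every failure state with $q_1\ge q_*$ has $S<0$.
Consequently, a failure state with $S\ge0$ is the PP state.
\end{theorem}

\begin{proof}
Let $x$ be a failure state with $q_1\ge q_*$. If $q_k\ge q_*$ for all $k$,
every term of (\ref{eq:alpha}) is negative. Otherwise there is a real
$\kappa\ge1$ with $\E|m|^{2\kappa}=q_*$. Define $t>0$ by $e^{-\kappa t}=q_*$.
Monotonicity of $L^p$ norms gives $q_*\le q_k\le e^{-kt}$ for $k\le\kappa$ and
$e^{-kt}\le q_k\le q_*$ for $k\ge\kappa$. In both cases
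$\alpha(q_k)\le\alpha(e^{-kt})$. Hence
\begin{equation}
S(x)\le S_0(t):=\sum_kw_k\,\alpha(e^{-kt}),\qquad
0<t\le-\ln q_1\le t_*:=-\ln q_* .
\label{eq:cross}
\end{equation}

Let $h(s)=\sum_kw_k(1-e^{-ks})$ be the entropy of the BSC with $|m|=e^{-s/2}$.
Its derivative is $\frac12m\,\mathrm{atanh}\,m$. In terms of
$\rho(s)=h(s)/s-h'(s)$,
\begin{equation}
\frac{S_0(t)}t=\int_t^{rt}\rho(s)\frac{ds}s
-[(C-1)r-1]\int_{rt}^{Kt}\rho(s)\frac{ds}s .
\label{eq:S0}
\end{equation}
We claim that $\rho$ first increases and then decreases. Put
$\chi=(s\rho)'=sF(s)/4$, where $F(s)=\sum_{k\ge1}\frac{2k}{2k-1}e^{-ks}$.
Kaluza's theorem \cite{kaluza} states that the reciprocal of a power series with
positive log-convex coefficients has non-positive coefficients after the first.
So $1/F=\frac12e^s-\sum_{j\ge0}\gamma_je^{-js}$ with $\gamma_j\ge0$. This
function vanishes at $0$ and has a convex derivative. Therefore
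$1/\chi=4\int_0^1(1/F)'(sv)\,dv$ is convex, and $\chi$ is unimodal. The claim
follows, since $s^2\rho'=s(\chi-\rho)$ vanishes at $0$ and has derivative
$s\chi'$.

To four decimals, $\rho(0.5)=0.2897<\chi(0.5)=0.2942$ and
$\rho(0.6)=0.2899>\chi(0.6)=0.2883$. So $\rho$ is maximal at some
$s_0\in(0.5,0.6)$. On $[s_0,0.6]$ we have $\chi\ge\chi(0.6)$. Integrating gives
$\rho(s_0)-\chi(0.6)\le1.2\,[\rho(0.6)-\chi(0.6)]$, and thus $\rho<0.291$
everywhere. For $s'\le s\le\sigma$, unimodality now gives
$\rho(s)\ge\min\{\rho(s'),\rho(\sigma)\}\ge\rho(s')\rho(\sigma)/0.291$. By
(\ref{eq:S0}), $S_0(t)<0$ for all $t\le\sigma/K$ as soon as
\begin{equation}
\rho(\sigma)>\frac{0.291\,\ln r}{[(C-1)r-1]\ln(K/r)} .
\label{eq:crit}
\end{equation}

Suppose first that $D:=C-1\ge4$. Jensen's inequality in (\ref{eq:qstar}) gives
$Kt_*\le\sigma$ for $\sigma=2K\ln D/(r-1)$. Using $\ln(K/r)\ge2/(2r+1)$ and
$Dr-1\ge D(r-\frac14)$, we see that (\ref{eq:crit}) follows from
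\[
\frac D{\ln D}>\frac{0.582}{\sigma\rho(\sigma)}\,v(r),\qquad
v(r)=\frac{(r+1)(4r+2)}{(r-1)(4r-1)}\,\ln r .
\]
The function $s\rho(s)$ is increasing. For $C=5$ we have $5\le r\le9$,
$v(r)<2.99$, $\sigma>3.46$ and $\sigma\rho(\sigma)>0.622$, while
$4/\ln4>2.88$; this suffices. For $C\ge6$ we have $\sigma>3$ and
$\sigma\rho(\sigma)>0.59$, so it is enough that $v(r)\le D/\ln D$. If
$r\le11$, then $v(r)<3.08<5/\ln5$. If $r\ge11$, then $v(r)<\ln(2r)$, and either
alternative in (\ref{eq:range}) gives $\ln(2r)\le D/\ln D$. For the first
alternative this uses $4D+2\le e^{D/\ln D}$, which holds for $D\ge5$.

The cases $C=3,4$ are listed in table~\ref{tab1}. In its first three columns
$\sum_{i<r}e^{i\sigma/K}>(C-1)r$, so $\sigma>Kt_*$ and the proof is complete.
For $(3,5)$ the table covers $q_1\ge0.73$. For $(3,6)$ it covers $t\le0.85/6$,
and we extend this to $t\le t_1=-\ln0.83$. The derivative of (\ref{eq:S0}) with
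respect to $\ln t$ is $\rho(6t)-\rho(t)+10[\rho(5t)-\rho(6t)]$. It is positive
on $[0.85/6,t_1]$, because there $5t>s_0$ and
$\rho(t)\le\rho(t_1)<0.278<\rho(6t_1)\le\rho(6t)$. Since
$S_0(t_1)=h(t_1)-2h(5t_1)+\frac32h(6t_1)<-0.0003$, all $q_1\ge0.83$ are covered.

\begin{table}[t]
\caption{The two sides of (\ref{eq:crit}), to four decimals. Where a column
holds two codes, the larger right side is shown.}
\label{tab1}
\centering\medskip
\begin{tabular}{lccccc}
\hline
$(C,K)$&$(3,4)$&$(4,5),(4,6)$&$(4,7),(4,8)$&$(3,5)$&$(3,6)$\\ \hline
$\sigma$&2.34&3&2.6&1.6&0.85\\
left side&0.2255&0.1974&0.2140&0.2591&0.2865\\
right side&0.2223&0.1835&0.2120&0.2583&0.2854\\ \hline
\end{tabular}
\end{table}

There remain $C=3$ and $K=5,6$, with $q=q_1(x)\ge q_*$ in one of the intervals
$[q_-,q_+]$ of table~\ref{tab2}. Here $S_0$ can be positive, so we must use the
fact that a fixed point is far from being a BSC. If $m$ and $m'$ are
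independent magnetisations of channels $a$ and $a'$, then
\begin{equation}
1-q_1(a\vn a')=\E\,\frac{(1-m^2)(1-m'^2)}{1-m^2m'^2},
\label{eq:mmse}
\end{equation}
with $0/0=0$. The Bhattacharyya parameter $B=\E\sqrt{1-m^2}$ is multiplicative
under $\vn$. As $x=c\vn y^2$, the Cauchy--Schwarz inequality gives
$B(x)^2\le(1-q)[1-q_1(c)q_1(y^2)]$. By (\ref{eq:mmse}),
$1-q_1(c)\le(1-q)/(1-q^r)^2$, and this bound increases with $q$ for $q\ge q_*$.
The best linear estimate of a spin from two independent magnetisations gives
$q_1(y^2)\ge2q^r/(1+q^r)$. Therefore
\begin{equation}
B(x)^2\le(1-p)(1-q)\qquad\text{whenever}\qquad
p\le\Big[1-\frac{1-q_+}{(1-q_+^r)^2}\Big]\frac{2q_-^r}{1+q_-^r}.
\label{eq:B}
\end{equation}
Admissible values of $p$ are given in table~\ref{tab2}.

On $[0,q_+]$ put $\hat\alpha=\max\{\alpha,\alpha(q_+)\}$. This function is
non-increasing, convex and $1$-Lipschitz, and $S(x)\le\sum_kw_k\hat\alpha(q_k)$.
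Mixing $x$ with the BSC of the same $q_1$ can only lower the $q_k$, and so
raise this sum. In bounding the sum we may thus assume that $B^2=(1-p)(1-q)$.

Write $b=\sqrt{1-m^2}$, and apply Jensen's inequality to the concave function
$(1-b)(1+b)^2$ under the weight $(1-b)/(1-B)$. This gives
\[
q_2\le q\Big[1-\Big(\frac q{1-B}-1\Big)^2\Big]\le U .
\]
The middle expression increases with $q$ on each interval, and the number $U$
of table~\ref{tab2} is its value at $q_+$, rounded up.

We compare $x$ with the law of $m^2$ that has mass $p$ at $1$ and mass $1-p$ at
$\theta=(q-p)/(1-p)$. It has the same $q_1$ and the same $B$. Put
$\Delta_k=q_k-p-(1-p)\theta^k$ and $1-\sqrt{1-u}=\sum_{k\ge1}\beta_ku^k$. Then
$\Delta_0=\Delta_1=0$ and $\sum_k\beta_k\Delta_k=0$. The sequence
\[
\theta^{-k}(\Delta_{k+1}-\Delta_k)=1-q-\E\big[(1-m^2)(m^2/\theta)^k\big]
\]
is concave in $k$ and vanishes at $k=0$. So, unless all $\Delta_k$ vanish,
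there is an $n$ such that $\Delta_k\ge0$ for $k\le n$, while $\Delta_k$ is
negative and non-increasing for $k>n$. The ratio $w_k/\beta_k$ decreases, and
hence so does $\lambda_k=\sum_{j>k}w_j/\sum_{j>k}\beta_j$. Chebyshev's sum
inequality gives
\[
\sum_{k>n}w_k|\Delta_k|\le\lambda_n\sum_{k>n}\beta_k|\Delta_k|
=\lambda_n\sum_{k=2}^n\beta_k\Delta_k
\le\sum_{k=2}^n\lambda_k\beta_k\Delta_k .
\]
Since $\sum_{j>k}\beta_j=(2k-1)\beta_k$, we have
$\lambda_k\beta_k/w_k=2k\sum_{j>k}w_j\le\mu_k$, where $\mu_2=0.44$ and
$\mu_k=\frac12$ for $k\ge3$. Now use the Lipschitz bound on $\hat\alpha$ for
$k>n$, and its convexity together with $q_k\le U$ for $2\le k\le n$. Replacing
$\theta$ by its smallest value on the interval, we arrive at
\begin{equation}
S(x)\le\frac{\alpha(q_+)}2+\sum_{k\ge2}w_k
\max\big\{\hat\alpha(L_k),\ \hat\alpha(U)+\mu_k(U-L_k)\big\},
\label{eq:final}
\end{equation}
where $L_k=p+(1-p)[(q_--p)/(1-p)]^k$. Replacing $L_k$ by $p$ for $k>8$ only
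increases the right side, and leaves a sum of nine terms, because
$\sum_kw_k=\ln2$. Upper bounds for it are in the last column of
table~\ref{tab2}. All are negative.
\end{proof}

\begin{table}[t]
\caption{The bound (\ref{eq:final}) for $C=3$. For $K=5$,
$\alpha(q)=\frac25-q+2q^4-\frac75q^5$ and $q_*>0.6719$. For $K=6$,
$\alpha(q)=\frac12-q+2q^5-\frac32q^6$ and $q_*>0.7394$.}
\label{tab2}
\centering\medskip
\begin{tabular}{cllccl}
\hline
$K$&$q_-$&$q_+$&$p$&$U$&$S(x)<$\\ \hline
5&0.6719&0.73&0.160&0.617&$-0.007$\\
6&0.7394&0.75&0.206&0.657&$-0.0002$\\
6&0.75&0.77&0.216&0.682&$-0.0009$\\
6&0.77&0.79&0.237&0.711&$-0.0019$\\
6&0.79&0.81&0.259&0.739&$-0.0015$\\
6&0.81&0.83&0.277&0.766&$-0.0002$\\ \hline
\end{tabular}
\end{table}

The phase diagram now follows. Let $c_f$, $0\le f\le\frac12$, be a continuous
family of distinct channels, ordered by degradation, that runs from the perfect
channel to the useless one. The BSC with flip probability $f$ is an example.
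Write $\bar S(f)$ for the Bethe entropy of the PP state $\bar x_f$, and $f_s$
for the supremum of the noise levels at which $\bar x_f$ is perfect.

\begin{corollary}\label{cor:phase}
Under (\ref{eq:range}) there is an $f_c\in(f_s,\frac12)$ with the following
properties. For $f<f_c$ every failure state has $S<0$. For $f\ge f_c$ the PP
state is the only failure state with $S\ge0$. On $[f_c,\frac12]$ it is
continuous in $f$, and $\bar S$ increases strictly from $0$ to $R\ln2$, with
\begin{equation}
\bar S(f)=\int_{f_c}^{f}H\big(dc_g\vn\bar y_g^{\,C}\big).
\label{eq:area}
\end{equation}
\end{corollary}

The integrand is the generalised EXIT curve of the PP decoder \cite{mmru}. At
$f=\frac12$, (\ref{eq:area}) is the Maxwell area rule for $f_c$.

\begin{proof}
Let $I$ be the set of $f$ with $q_1(\bar x_f)<q_*$. It is an interval that
contains $\frac12$ but not $0$. Fix $f\in I$ and $q'\in(q_1(\bar x_f),q_*)$.
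For $g<f$, the iterates of $\bar x_f$ under the map $T_g$ of the channel $c_g$
increase to $\bar x_g$. Suppose that $q_1(\bar x_g)>q'$ along a sequence
$g\uparrow f$. For each such $g$ take the last iterate with $q_1\le q'$. A
limit point $x$ of these satisfies $\bar x_f\preceq x\preceq T_fx$ and
$q_1(x)\le q'\le q_1(T_fx)$. Theorem~\ref{th:unique} gives $x=\bar x_f$, a
contradiction. Hence $I=(f_*,\frac12]$ for some $f_*$.

Limits of fixed points are fixed points. So Theorem~\ref{th:unique} also shows
that $\bar x_f$ is continuous on $[f_*,\frac12]$, with
$q_1(\bar x_{f_*})=q_*$. Thus $f_*\ge f_s$, and $\bar S(f_*)<0$ by
Theorem~\ref{th:main}. For $f_*\le g<f$, the iterates of $\bar x_g$ under $T_f$
decrease to a fixed point, which is $\bar x_f$ by Theorem~\ref{th:unique}. Part
(ii) of the lemma, applied in both directions, gives
\[
0<H\big((c_f-c_g)\vn\bar y_g^{\,C}\big)\le\bar S(f)-\bar S(g)
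\le H\big((c_f-c_g)\vn\bar y_f^{\,C}\big).
\]
Since $\bar S(\frac12)=R\ln2$, there is a unique zero $f_c$ of $\bar S$ in $I$.
The two bounds are the terms of lower and upper Riemann sums for
(\ref{eq:area}). Finally, by Theorem~\ref{th:main}, a failure state with
$S\ge0$ can only be $\bar x_f$ with $f\in I$.
\end{proof}

To pass from the cactus to codes, let $h_M(f)$ be the mean conditional entropy
per bit of the code word given the channel output, for a random $(C,K)$ code of
length $M$. We use three published results.
\begin{itemize}
\item[(a)] Local maximisers of $S$ are fixed points. Moreover, PP decodes the
spatially coupled ensemble, for a large enough coupling width, if $S$ has a
negative supremum outside the basin of attraction of the perfect state
\cite{kymp}. For $C\ge3$ this basin is open.
\item[(b)] For even $K$, the coupled and uncoupled ensembles have the same
limiting conditional entropy per bit \cite{gmu}.
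\item[(c)] For a smooth channel family, such as the BSC or the Gaussian
channel, and $f'<f$, one has
$\limsup_M\,[h_M(f)-h_M(f')]\le\int_{f'}^fH(dc_g\vn\bar y_g^{\,C})$
\cite{mmru}.
\end{itemize}

\begin{corollary}\label{cor:codes}
If (\ref{eq:range}) holds, $K$ is even and the family is smooth, then
$\lim_{M\to\infty}h_M(f)=\max\{0,\bar S(f)\}$ for every $f$.
\end{corollary}

\begin{proof}
Let $f<f_c$. If $S\ge0$ somewhere outside the basin, then $S$ has a global
maximiser other than the perfect state. By (a) this is a failure state with
$S\ge0$, which Corollary~\ref{cor:phase} excludes. Compactness, (a) and (b) now
give $h_M(f)\to0$. For $f\ge f_c$, apply (c) with $f'\uparrow f_c$ to get
$\limsup h_M(f)\le\bar S(f)$. Applying (c) on $[f,\frac12]$, with
$h_M(\frac12)\ge R\ln2$, gives $\liminf h_M(f)\ge\bar S(f)$.
\end{proof}

This covers the row weights $K=4$ and $K=6$ considered in \cite{vsk}, for every
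$C$ with $3\le C<K$.

We now show that the two-state picture does not hold for all regular codes.
Call a compact set of channels a \emph{trapping region} if $T$ maps it into its
own interior.

\begin{theorem}\label{th:many}
For every $n$ there are degrees $K>C\ge3$ and a flip probability $f$ such that,
on the BSC, $T$ has $n$ disjoint trapping regions. Each contains a failure
state, and none contains the perfect state.
\end{theorem}

The mechanism is as follows. At very high rate the check messages have almost
equal magnitudes, so the local fields lie near a lattice. The states differ in
how many points of this lattice lie above the decision threshold.

\begin{proof}
For a channel $x$, let $e=(1-|m|)/2$ be the conditional error probability, and
write $\E_x$ for its averages. Let $\eta=\E_ye$, so that
$1-2\eta=(1-2\E_xe)^r$, and put $\ell=\ln[(1-\eta)/\eta]$. We fix a small
$\eta_0$, depending only on $n$, with corresponding $\ell_0$, and then let
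$D=C-1\to\infty$. The constants in $O(\cdot)$ are absolute, and $o(1)$ refers
to $D\to\infty$.

Let $P_\eta$ be the law of a binomial variable $J$ with parameters $D$ and
$\eta$. Let $j_0$ be the smallest integer with $P_{\eta_0}(j_0)\ge2\ell_0/D$.
By Stirling's formula, $D\eta_0-j_0$ is of order $\sqrt{D\ln D}$. Therefore
$F_0=P_{\eta_0}(J\le j_0)\to0$, and $DP_{\eta_0}(j_0+i)\to2\ell_0$ for each
fixed $i$. Define $f$ and $K=r+1$ by
\[
\ln\frac{1-f}f=\Big(D-2j_0-\frac23\Big)\ell_0,\qquad
r=\Big\lfloor\frac{-\ln(1-2\eta_0)}{2f(1-F_0)}\Big\rfloor .
\]
Then $1/f$ and $K$ are exponentially large in $D$. Define a coordinate $z(x)$
by $\E_xe=f\,(1-F_0-2\ell_0z/D)$, and put
\[
V_i=\big\{x:\ |z(x)-i|\le\tfrac1{20},\ \ \E_xe^2\le f\eta_0/D\big\},
\qquad i=1,\dots,n .
\]
These sets are disjoint, compact and convex. Each contains a BSC, and none
contains the perfect state. We show that they are trapping regions. The
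Schauder--Tychonoff theorem then supplies the fixed points.

Let $x\in V_i$ and $j=j_0+i$. Expanding the relation between $\eta$ and
$\E_xe$ gives
\[
\eta-\eta_0=O(n\eta_0\ell_0/D),\qquad
\ell-\ell_0=\frac{2\ell_0}D\,[z+O(n\eta_0)+o(1)] .
\]
The lattice fields $X_u=(D-2u)\ell-\ln[(1-f)/f]$ therefore satisfy
$X_j=2\ell_0[z-i+\frac13+O(n\eta_0)+o(1)]$. In particular,
\begin{equation}
X_j\ge0.55\,\ell_0,\qquad X_{j+1}=X_j-2\ell\le-1.1\,\ell_0 .
\label{eq:gap}
\end{equation}

For the check output, $1-2e=\prod_{s=1}^r(1-2e_s)$, where the $e_s$ are
independent and drawn from $x$. Thus $e$ is $1$-Lipschitz in each $e_s$, and
the Efron--Stein inequality gives
$\mathrm{Var}_y\,e\le r\,\E_xe^2\le2\eta_0^2/D$. Next, $e<\eta/2$ implies
$\sum_se_s<0.6\eta$, whereas this sum has mean at least $\eta$. A Chernoff
bound based on $\exp(-u)\le1-u+u^2/2$ shows that this event has probability at
most $\exp[-(0.4\eta)^2/(2r\,\E_xe^2)]\le\exp(-D/30)$.

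Consider a bit that the channel has flipped, receiving $D$ independent messages
from $y$. Let $X$ be the resulting log-likelihood ratio in favour of its true
value. A change of measure from unflipped to flipped bits gives
\begin{equation}
\E_{Tx}e=f\,\E\min\{1,\exp(-X)\},\qquad
\E_{Tx}e^2\le f\,\E\min\{\exp X,\exp(-2X)\}.
\label{eq:flip}
\end{equation}
The number $J$ of messages with the wrong sign has law $P_\eta$. Let $G$ be the
event that all $D$ messages have $e\ge\eta/2$. Its complement has probability
$o(1/D)$. Given the signs, $\E[\exp(\vartheta(X-X_J));G]$ is a product of $D$
factors $\E_y[g(e);\,e\ge\eta/2]$, where
\[
g(e)=\Big(\frac e\eta\Big)^{a}\Big(\frac{1-e}{1-\eta}\Big)^{1-a},
\]
with $a=-\vartheta$ for a correct sign and $a=1+\vartheta$ for a wrong one. For
$\vartheta\in[-2,1]$ we have $a\in[-1,2]$. Then $g'(\eta)=O(1/\eta)$, and
$g''=O(1/\eta^2)$ on $[\eta/2,1/2]$. So on all of $[0,1/2]$ the truncated
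function is at most $1+g'(\eta)(e-\eta)+O((e-\eta)^2/\eta^2)$. Each factor is
therefore at most $1+O(1/D)$, and
\begin{equation}
\E[\exp(\vartheta X);G\mid J]=O\big(\exp(\vartheta X_J)\big),
\qquad-2\le\vartheta\le1 .
\label{eq:mgf}
\end{equation}

Since $\eta-\eta_0$ is of order $1/D$ and $j/D\to\eta_0$, we have
$DP_\eta(j)\to2\ell_0$, and the same holds at $j\pm1$. By log-concavity,
$P_\eta(j+u)\le(3\ell_0/D)\,2^{|u|}$ for every integer $u$. The difference
between $\min\{1,\exp(-X)\}$ and the indicator of $J>j$ is at most $\exp(-X)$
in modulus when $J\le j$, and at most $\exp X$ when $J>j$. Insert
(\ref{eq:gap}) and (\ref{eq:mgf}) in (\ref{eq:flip}) and sum the geometric
series. This yields
\[
\E_{Tx}e=f\,\big[P_\eta(J>j)+O(\eta_0^{0.55}\ell_0/D)\big],\qquad
\E_{Tx}e^2=O(f\eta_0^{1.1}\ell_0/D).
\]
The derivative of $P_\eta(J>j)$ in $\eta$ is
$(D-j)P_\eta(j)/(1-\eta)=O(\ell_0)$. Also
$P_{\eta_0}(J>j)=1-F_0-2\ell_0[i+o(1)]/D$. Hence
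$z(Tx)=i+O(\eta_0^{0.55}+n\eta_0\ell_0)+o(1)$. For small $\eta_0$ and large
$D$, both inequalities that define $V_i$ hold strictly for $Tx$.
\end{proof}

Extra states can also dominate, so that some restriction such as
(\ref{eq:range}) is needed in Theorem~\ref{th:main}.

\begin{theorem}\label{th:third}
Let $C=6$. Let the channel erase a bit with probability $4/K$, and otherwise
flip it with probability $a/K$. If $a>0$ is a small enough constant and $K$ is
large enough, there is a failure state $x$ with $S(x)>\max\{0,S(\bar x)\}$.
\end{theorem}

\begin{proof}
Let $h_2$ be the binary entropy in nats. The last two terms of (\ref{eq:S}) sum
to $-(6/K)\sum_kw_k\pi_k$, where $\pi_k$ is the probability that a binomial
variable with parameters $K$ and $1-q_k(x)$ is at least $2$.

Since $4[1-\exp(-3)]^5>3$, the erasure channel with probability $3/K$ is
further degraded by $T$ when $K$ is large. So $q_k(\bar x)\le1-3/K$ for all
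$k$, and $\pi_k\ge1-4\exp(-3)-o(1)>0.8$. Using $H(c\vn\bar y^6)\le H(c)$ we get
\[
K\,S(\bar x)\le K\,h_2(a/K)-0.8\ln2 .
\]
Now let $x_0$ be the BSC with flip probability $2a/K$. Its check output $y_0$
is a BSC with flip probability $\eta\in[a,2a]$. A majority vote on the erased
bits shows that $Tx_0$ has error probability at most $(a+40\eta^3)/K<2a/K$.
Hence $x_0\preceq Tx_0$, and the lemma gives a fixed point $x$ with
$S(x)\ge S(x_0)$.

The mutual information between a flip of probability $a/K$ and six observations
of it through $y_0$ is at most $6(a/K)\ln(1/\eta)$. For $x_0$ we also have
$\sum_kw_k\pi_k\le H(x_0^{\cn K})\le h_2(2a)$. Therefore
\[
K\,S(x)\ge K\,h_2(a/K)-6a\ln(1/a)-6h_2(2a)-o(1).
\]
For small $a$ this exceeds $K\,S(\bar x)$, and it tends to infinity with $K$.
\end{proof}

To summarise, for regular Gallager codes with $C\ge3$ and rate at most $1/2$,
and in the wider range (\ref{eq:range}), the thermodynamics of the cactus on
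any symmetric channel is decided by the perfect state and the PP state alone.
For even $K$ and smooth channel families this gives the exact conditional
entropy of the random codes. Theorem~\ref{th:main} does not exclude further
metastable states of negative Bethe entropy. Whether the $(3,6)$ code has any
on the BSC remains open. Theorem~\ref{th:many} shows that a proof of their
absence would have to use the size of the degrees.

\bigskip\centerline{***}

\end{document}
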